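# The Price of List Replicability for Every Family of Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is $k$-list replicable if its output usually lies in a list of $k$ accurate answers determined by the unknown distribution. Chen, Bastan, Pavan and Vinodchandran found the sample cost of this guarantee for $d$ coins. We determine it for every finite family $A$ of statistical queries. We define a function $\eta_A$ that measures how many coins can be hidden in the answers to $A$, relative to the information carried by one sample. With $N$ samples and lists of size $\mathrm{poly}(N)\le k\le 2^{\sqrt N}$, the optimal $\ell_\infty$ error is the usual sampling error plus $\eta_A(\sqrt{N\log k})$. For every $\gamma>0$, our bounds match within a factor $\min(N,d)^{\gamma}\,\mathrm{polylog}(dN)$, where $d$ is the number of queries. This factor does not depend on the size of the domain.

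The same function gives the optimal error under $\rho$-replicability and under differential privacy. It follows that, for every family of queries, $n^2$ samples with replicability give essentially the same accuracy as $n$ records with privacy.

## 1 Introduction

Two runs of an estimator on independent samples rarely return the same answer. List replicability [DPVV23, CMY23] asks that the answers come from a short list that depends only on the distribution. Chen, Bastan, Pavan and Vinodchandran [CBPV26] showed that estimating $d$ biases to accuracy $\varepsilon$ with lists of size $k$ takes $\widetilde\Theta(d^2/(\varepsilon^2\log k))$ coin tosses.

Coins are the simplest case of a more general task, which is to estimate the means of $d$ given functions of one sample. Histograms, distribution functions, marginals and the errors of a class of hypotheses all have this form. Such queries constrain one another, so their number says little about their difficulty. This leads to the question:

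> *Given an arbitrary family of statistical queries, how accurately can it be estimated from $N$ samples with lists of size $k$?*

We show that hidden coins are the only obstruction. Suppose that the answers to $h$ of the queries can be moved independently by $\pm t$, while one sample reveals at most $v$ nats about the signs. Then every $k$-list replicable algorithm has error at least about

$$t\cdot\min\Big\{1,\ \frac{h}{\sqrt{v\,N\log k}}\Big\}.$$

Conversely, some algorithm essentially attains the largest of these bounds, plus the sampling error.

The characterization also relates replicability to privacy. The general reductions of [BGH+23] place the cost of replicability between the cost of privacy and its square. For statistical queries, we show that it is always the square of the cost of private query release.

## 2 Related Works

**List replicability.** The optimal list size for $d$ coins is $d+1$ [DPVV23]. The lower bound of [CBPV26] combines the neighborhood Sperner lemma of [WDP+23] with a change of measure. We follow their plan of locating a hard distribution topologically and then bounding how fast the output can change there. Their change of measure uses the product structure of coin tosses, which is not available here.

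**$\rho$-replicability.** This notion is due to [ILPS22]. Nearly tight bounds are known for unstructured mean estimation [BGH+23, HIK+24], and [BBE+26] gives a general composition theorem. The recent paper [LB27] proves lower bounds for both privacy and replicability for particular problems, including selection and PCA. We know of no earlier characterization for arbitrary families of queries under either notion of replicability.

**Private query release.** Bounds tailored to a given family go back to [HT10, NTZ13]. For approximate privacy on small datasets, they lose factors polylogarithmic in the domain size, and these can be polynomial in $d$. The bounds of [BBNS19] avoid this loss for concentrated privacy at constant error. Our upper bound needs a private mechanism without either restriction, so we construct one, starting from boosting for queries [DRV10].

**Techniques.** Score functions appear in lower bounds for communication-limited estimation [BHO20] and for privacy [CWZ23, LT25]. The framework of [LT25] asks for a bound on the spectral norm of the Fisher information. Our determinant argument needs only its trace. The upper bound borrows the interpolation argument behind Pisier's $K$-convexity inequality [Pis89], and the idea of reducing correlations by conditioning on random or noisy observations [RT12, EM22].

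## 3 Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and $s_j(M)$ for the $j$th largest singular value of $M$. The nuclear norm is $\|M\|_*=\sum_j s_j(M)$. For $Z\subseteq\mathbb R^d$, let $H(Z,t)$ be the natural logarithm of the least number of $\ell_\infty$ balls of radius $t$ that cover $Z$.

The letters $C,c$ denote positive absolute constants. The number of samples $N$ is assumed to exceed a large absolute constant. We set
$$\ell=\lceil C_0\ln(dN)\rceil,$$
where $C_0$ is large compared with all other constants. *With high probability* means with probability at least $1-e^{-c\ell}$.

### 3.2 Statistical Queries and Hidden Coins

A family of $d$ queries on a finite domain $\mathcal X$ is a map $A:\mathcal X\to\mathbb R^d$. For any map $a$ on $\mathcal X$, we write $a(P)$ for its mean under a distribution $P$, and $a(D)$ for its average over a dataset $D\in\mathcal X^N$. Let $K$ be the convex hull of $A(\mathcal X)$, and let $\Delta>0$ be its $\ell_\infty$ diameter.

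**Definition 3.1.** Let $h\ge1$, $t>0$ and $v\ge1$. An *$(h,t,v)$-coin system* consists of a set $S$ of $h$ queries, a vector $\mathbf z\in\mathbb R^S$, and distributions $Q$ and $(P_\sigma)_{\sigma\in\{\pm1\}^S}$ on $\mathcal X$ such that, for every $\sigma$,
$$A(P_\sigma)_S=\mathbf z+t\sigma\qquad\text{and}\qquad P_\sigma\le e^vQ.$$
The *coin profile* of $A$ is the following supremum over all coin systems:
$$\eta_A(\Lambda)=\sup\ t\cdot\min\Big\{1,\frac{h}{\Lambda\sqrt v}\Big\}.$$

Two domain points whose answers are at distance $\Delta$ give a $(1,\Delta/2,1)$-coin system. Hence, for $\Lambda>0$ and $\lambda\ge1$,
$$\eta_A(\lambda\Lambda)\le\eta_A(\Lambda)\le\lambda\,\eta_A(\lambda\Lambda),\qquad \eta_A(\Lambda)\ge\tfrac\Delta2\min\{1,1/\Lambda\}.\tag{1}$$

### 3.3 Replicable and Private Algorithms

**Definition 3.2.** An algorithm that takes $N$ independent samples is *$(k,\varepsilon,\delta)$-list replicable* if, for every distribution $P$, there is a set of at most $k$ vectors, all within $\ell_\infty$ distance $\varepsilon$ of $A(P)$, that contains the output with probability at least $1-\delta$. Let $\mathrm{err}_{\rm list}(A,N,k)$ be the infimum of the achievable $\varepsilon$ for $\delta=1/8$.

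**Definition 3.3.** An algorithm is *$\rho$-replicable* if, for every $P$, two runs with the same random seed and independent samples disagree with probability at most $\rho$. Let $\mathrm{err}_{\rm rep}(A,N,\rho)$ be the infimum of the errors such an algorithm can guarantee with probability $7/8$.

**Definition 3.4.** A mechanism $\mathcal M$ is *$(\xi,\delta)$-private* if $\Pr[\mathcal M(D)\in E]\le e^\xi\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ in one entry. Let $\mathrm{err}_{\rm priv}(A,N)$ be the infimum of the errors with which a $(1,N^{-2})$-private mechanism can estimate $A(D)$, with probability $1-N^{-2}$, on every $D\in\mathcal X^N$.

We use three known results. A set $Z$ *shatters* coordinates $S$ with margin $t$ if there is $\mathbf z$ such that, for each $\sigma\in\{\pm1\}^S$, some $y\in Z$ has $\sigma_i(y_i-z_i)\ge t$ for all $i\in S$. If $Z$ is compact and convex, comparing support functions shows that its projection to $S$ then contains $\mathbf z+[-t,t]^S$.

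**Theorem 3.5** ([ABCH97]; [AB99, Theorem 12.8]). If $Z\subseteq\mathbb R^d$ has $\ell_\infty$ diameter at most $\Delta$ and shatters at most $h$ coordinates with margin $\tau/4$, then $H(Z,\tau)\le Ch\ln^2(2+d\Delta/\tau)$.

**Theorem 3.6** ([Tro16]). Independent positive semidefinite $h\times h$ matrices $M_j$ satisfy, in operator norm,
$$\mathbb E\Big\|\sum_j M_j\Big\|\le 2\Big\|\sum_j\mathbb EM_j\Big\|+C\ln(2h)\,\mathbb E\max_j\|M_j\|.$$

**Theorem 3.7** ([RRST16, Theorem 3.1]). Let $\mathcal M$ be $(\xi,\delta)$-private with $0<\delta<\xi\le1/2$. Let $D\sim P^N$ and $Y=\mathcal M(D)$, and let $Y'$ be a copy of $Y$ independent of $D$. Put $\beta=N\sqrt{\delta/\xi}$. Every set $O$ satisfies
$$\Pr[(D,Y)\in O]\le e^{C(\xi^2N+\beta)}\Pr[(D,Y')\in O]+e^{-\xi^2N}+C\beta.$$

## 4 Contributions

Fix $\gamma\in(0,1]$. Throughout, $\Phi$ denotes a factor of the form $\min(N,d)^\gamma\,\ell^{O(1/\gamma)}$. If $\log d\le N^{o(1)}$, letting $\gamma$ tend to zero slowly gives $\Phi=N^{o(1)}$.

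**Theorem 4.1 (Main theorem).** For every family $A$ and every $k$ with $N^C\le k\le2^{\sqrt N}$,
$$\frac{c}{\ell^2}\Big(\eta_A\big(\sqrt{N\ln k}\big)+\frac{\Delta}{\sqrt N}\Big)\ \le\ \mathrm{err}_{\rm list}(A,N,k)\ \le\ \Phi\Big(\eta_A\big(\sqrt{N\ln k}\big)+\frac{\Delta}{\sqrt N}\Big).$$

**Theorem 4.2.** For every family $A$ and every $\rho\in[N^{-1/2},1/200]$,
$$c\,\eta_A(\rho\sqrt N)\le\mathrm{err}_{\rm rep}(A,N,\rho)\le\Phi\,\eta_A(\rho\sqrt N),\qquad c\,\eta_A(N)\le\mathrm{err}_{\rm priv}(A,N)\le\Phi\,\eta_A(N).$$

Section 5 proves the lower bounds and Section 6 the upper bounds. Together with (1), the two theorems give the following.

**Corollary 4.3 (Square law).** For every $A$, the quantities $\mathrm{err}_{\rm list}(A,n^2,n^{C})$, $\mathrm{err}_{\rm rep}(A,n^2,1/200)$ and $\mathrm{err}_{\rm priv}(A,n)$ agree within a factor $\Phi$, evaluated at $N=n^2$.

| Requirement | Optimal error, up to a factor $\Phi$ |
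|---|---|
| None (classical) | $\Delta/\sqrt N$ |
| Lists of size $k$ | $\eta_A(\sqrt{N\ln k})+\Delta/\sqrt N$ |
| $\rho$-replicability | $\eta_A(\rho\sqrt N)$ |
| Privacy (error on the dataset) | $\eta_A(N)$ |

*Table 1: Estimating an arbitrary family $A$ from $N$ data points.*

**Examples.** Let a sample be the index $i$ and outcome $x$ of a uniformly chosen coin, and let $A(i,x)$ be $x$ times the $i$th basis vector. Accuracy $\varepsilon$ for the biases is accuracy $\varepsilon/d$ for $A$. The deterministic coins form a $(d,\frac1{2d},1)$-coin system. For small $\varepsilon$ this gives $N\log k=\widetilde\Omega(d^2/\varepsilon^2)$, the rate of [CBPV26].

For two-way marginals of $m$ bits, there is a range of $n$ in which the private error is $\widetilde\Theta(m^{1/4}/\sqrt n)$ [BUV14, LT25]. When $\sqrt{N\ln k}$ is in that range, the list replicable error is $(m/(N\log k))^{1/4}$ up to a factor $\Phi$. Here replicability also changes the dependence on accuracy, from $\varepsilon^{-2}$ to $\varepsilon^{-4}$.

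## 5 Lower Bound

### 5.1 The Topological Lemma

We use the following in place of the neighborhood Sperner lemma.

**Lemma 5.1.** Let $\mathbf m:[-\alpha,\alpha]^h\to\mathbb R^h$ be continuously differentiable, with $\|\mathbf m(\theta)-\theta\|_\infty\le\alpha/2$ for all $\theta$. Then $|\det D\mathbf m(\theta)|\ge2^{-h}$ at some $\theta$.

*Proof.* For $y\in[-\alpha/2,\alpha/2]^h$, the map $\theta\mapsto y+\theta-\mathbf m(\theta)$ sends the cube into itself. By Brouwer's theorem, $y$ is a value of $\mathbf m$. So the image has volume at least $\alpha^h$, and the area formula gives $\int|\det D\mathbf m|\ge\alpha^h$. ∎

### 5.2 Proof Overview

We toss $h$ hidden coins with means $\theta$, and give the algorithm a sample from the corresponding $P_\sigma$. The Fisher information of this sample has trace $O(v)$. However, it may have large eigenvalues whose directions move with $\theta$, so we cannot use one bound for all directions.

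Determinants avoid this problem. The average estimate of $\theta$ is close to the identity map, so its Jacobian has a large determinant somewhere. At that point we factor out the square root of the Fisher information, whose determinant is controlled by the trace. The remaining factor is controlled by the list size.

### 5.3 Change of Measure for Hidden Coins

Fix an $(h,t,v)$-coin system, and put $r=h/v$ and $\Lambda_0=h/\sqrt v$. For $\theta\in[-\frac12,\frac12]^h$, let $\sigma$ have independent coordinates with mean vector $\theta$, and draw $x\sim P_\sigma$. The law $P_\theta$ of $x$ satisfies $A(P_\theta)_S=\mathbf z+t\theta$. Its score $\mathbf s(x)=\nabla_\theta\ln P_\theta(x)$ has coordinates
$$\mathbf s(x)_i=\mathbb E\Big[\frac{\sigma_i-\theta_i}{1-\theta_i^2}\,\Big|\,x\Big].$$
Put $J=\mathbb E\,\mathbf s\mathbf s^{\top}+I/r$ and $\tilde{\mathbf s}=J^{-1/2}\mathbf s$. Then $\mathbb E\tilde{\mathbf s}=0$ and $\mathbb E\tilde{\mathbf s}\tilde{\mathbf s}^\top\preceq I$. For independent samples $x_1,\dots,x_N\sim P_\theta$, write $\tilde{\mathbf s}_j=\tilde{\mathbf s}(x_j)$.

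**Lemma 5.2.** For every $\theta$ and every unit vector $u$:

1. $|\tilde{\mathbf s}|\le2\Lambda_0$, and $\mathbb E\exp(\langle u,\tilde{\mathbf s}\rangle^2/(C_1r))\le2$ for an absolute constant $C_1$.
2. $\operatorname{tr}J\le5v$, and $\mathbb E\max_j|\tilde{\mathbf s}_j|^2\le8\ell h$.

*Proof.* The vector $\mathbf s$ is a conditional expectation of a vector with independent centered coordinates in $[-2,2]$. Also $\|J^{-1/2}\|\le\sqrt r$. Item 1 follows from Hoeffding's and Jensen's inequalities.

Since $\sigma$ has a product law, Pinsker's inequality in each coordinate gives
$$|\mathbf s(x)|^2\le4\,\mathrm{KL}\big(\mathrm{Law}(\sigma\mid x)\,\|\,\mathrm{Law}(\sigma)\big)\le4\Big(v+\ln\frac{Q(x)}{P_\theta(x)}\Big).$$
The ratio $Q(x)/P_\theta(x)$ has mean at most $1$. By Jensen's inequality, $\mathbb E|\mathbf s|^2\le4v$ and $\mathbb E\max_j|\mathbf s(x_j)|^2\le4(v+\ln N)$. As $r\le h$, item 2 follows. ∎

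**Lemma 5.3.** Let $\alpha\le1/2$ and let $\mathbf m$ be as in Lemma 5.1. If $\|D\mathbf m\,J^{-1/2}\|_*\le\alpha\sqrt h\,\Lambda'$ at every $\theta$, then $\alpha\Lambda'\ge\Lambda_0/5$.

*Proof.* At the point given by Lemma 5.1, the AM–GM inequality yields
$$\frac12\le|\det(D\mathbf m\,J^{-1/2})|^{1/h}(\det J)^{1/(2h)}\le\frac{\alpha\sqrt h\Lambda'}{h}\sqrt{\frac{5v}h}=\frac{\sqrt5\,\alpha\Lambda'}{\Lambda_0}.\qquad∎$$

**Lemma 5.4.** Let $b\ge1$ and $\Lambda=\sqrt{Nb}+\ell^2b^{3/2}$. Let $(E_y)$ be disjoint events, each of probability at least $e^{-b}$. Then
$$\sum_y\Pr[E_y]\,\Big|\mathbb E\Big[\sum_j\tilde{\mathbf s}_j\,\Big|\,E_y\Big]\Big|\le C\max\{\Lambda,\Lambda_0\}.$$

*Proof.* By Jensen's inequality,
$$\mathbb Ee^W\le1\quad\Longrightarrow\quad\mathbb E[W\mid E_y]\le b.\tag{2}$$
Fix $y$, and let $u$ be a unit vector in the direction of $\mathbb E[\sum_j\tilde{\mathbf s}_j\mid E_y]$. Put $z_j=\langle u,\tilde{\mathbf s}_j\rangle$ and $V_y=\mathbb E[\sum_jz_j^2\mid E_y]$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives the standard self-normalized bound
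$$\mathbb E\exp\Big(\lambda\sum_jz_j-\frac{\lambda^2}2\Big(N+\sum_jz_j^2\Big)\Big)\le1.$$
Applying (2) and optimizing $\lambda$ gives $\mathbb E[\sum_jz_j\mid E_y]\le\sqrt{2b(N+V_y)}$.

We bound $V_y$ in two ways. First, let $\zeta=z_1^2/(C_1r)$. Splitting at $\zeta=\ell$ and using $r\le d$ gives
$$\mathbb E\zeta e^{\zeta/\ell}\le e\,\mathbb E\zeta+2e^{-\ell/2}\le C/r.$$
Thus $\mathbb Ee^{\zeta/\ell}\le1+C/(r\ell)$, and (2) gives $V_y\le C(N+\ell br)$.

Second, $\sum_jz_j^2\le\|\sum_j\tilde{\mathbf s}_j\tilde{\mathbf s}_j^\top\|$. Theorem 3.6 and Lemma 5.2 give $\sum_y\Pr[E_y]V_y\le C(N+\ell^2h)$.

Now $\min\{br,h\}\le\sqrt{brh}=\sqrt b\,\Lambda_0$. By Cauchy–Schwarz, the sum in the lemma is at most $C\sqrt{Nb+\ell^2b^{3/2}\Lambda_0}\le C\sqrt{\Lambda^2+\Lambda\Lambda_0}$. ∎

### 5.4 Lower Bound for $k$-List Replicable Algorithms

**Theorem 5.5.** For every $k\ge1$, with $b=\ln(32k)$,
$$\mathrm{err}_{\rm list}(A,N,k)\ge c\,\eta_A\big(\sqrt{Nb}+\ell^2b^{3/2}\big).$$

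*Proof.* Fix a coin system and a $(k,\varepsilon,1/8)$-list replicable algorithm with output $Y$. We show that $\varepsilon\ge ct\min\{1,\Lambda_0/\Lambda\}$, with $\Lambda$ as in Lemma 5.4. Put $\alpha=8\varepsilon/t$. We may assume $0<\alpha\le1/2$.

Let $f_y(\theta)=\Pr[Y=y]$ under $P_\theta$. This is a polynomial in $\theta$. Let $\hat\theta_y$ be $(y_S-\mathbf z)/t$ with each coordinate clipped to $[-\alpha,\alpha]$. Choose a continuously differentiable $\psi$ with $0\le\psi'\le1$, such that $\psi=0$ on $[0,\frac1{32k}]$ and $\psi'=1$ on $[\frac1{16k},1]$. Define
$$\mathbf m(\theta)=\sum_y\psi(f_y(\theta))\,\hat\theta_y.$$
Only finitely many $y$ ever contribute, because $\mathcal X^N$ is finite.

The point $\mathbf m(\theta)$ is a convex combination of $0$ and the points $\hat\theta_y$. The list for $P_\theta$ carries weight at least $\frac78-\frac1{16}=\frac{13}{16}$. Therefore
$$\|\mathbf m(\theta)-\theta\|_\infty\le\frac\alpha8+\frac3{16}\cdot2\alpha=\frac\alpha2.$$
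Moreover,
$$D\mathbf m\,J^{-1/2}=\sum_y\psi'(f_y)\,f_y\,\hat\theta_y\,\mathbb E\Big[\sum_j\tilde{\mathbf s}_j\,\Big|\,Y=y\Big]^\top.$$
Only outputs with $f_y\ge e^{-b}$ appear, and $|\hat\theta_y|\le\alpha\sqrt h$. By Lemma 5.4, we can apply Lemma 5.3 with $\Lambda'=C\max\{\Lambda,\Lambda_0\}$. Hence $\alpha\ge c\min\{1,\Lambda_0/\Lambda\}$. ∎

For $2\le k\le2^{\sqrt N}$ we have $\Lambda\le C\ell^2\sqrt{N\ln k}$. Every estimator also has error at least $c\Delta/\sqrt N$, by the usual bound for one coin. With (1), this proves the lower bound of Theorem 4.1.

### 5.5 Lower Bounds for $\rho$-Replicable and Private Algorithms

**Theorem 5.6.** For $0<\rho\le1/200$, we have $\mathrm{err}_{\rm rep}(A,N,\rho)\ge c\,\eta_A(\rho\sqrt N)$. Also, $\mathrm{err}_{\rm priv}(A,N)\ge c\,\eta_A(N)$.

*Proof.* For replicability, keep $\alpha$ and $\hat\theta_y$ as above. Let $f_{y,\omega}(\theta)$ be the probability of output $y$ given the seed $\omega$. Let $\psi$ be a smooth step from $0$ at $1/2$ to $1$ at $3/4$, with $0\le\psi'\le8$. Put $\mathbf m=\mathbb E_\omega\sum_y\psi(f_{y,\omega})\hat\theta_y$. For each seed, at most one term is nonzero.

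Seeds with $\max_yf_{y,\omega}<3/4$ have probability at most $4\rho$. Seeds that give an inaccurate output probability at least $3/4$ have probability at most $1/6$. Since $4\rho+\frac16\le\frac3{16}$, we again get $\|\mathbf m(\theta)-\theta\|_\infty\le\alpha/2$. Only seeds of the first kind contribute to $D\mathbf m$, and $|J^{-1/2}\nabla f_{y,\omega}|\le\sqrt N$ by Cauchy–Schwarz. Lemma 5.3 applies with $\Lambda'=32\rho\sqrt N$.

For privacy, take a mechanism with error $\varepsilon$. Round its outputs to finitely many values, at an arbitrarily small cost in $\varepsilon$. Then replace each inaccurate output by $A(D)$. The result is always accurate and is $(1,\delta)$-private with $\delta=5N^{-2}$. Put $\alpha=4\varepsilon/t$, which we may assume is at most $1/2$. The map $\mathbf m(\theta)=\mathbb E(Y_S-\mathbf z)/t$ is within $\alpha/4$ of $\theta$, and
$$D\mathbf m\,J^{-1/2}=\frac1t\sum_j\mathbb E[Y_S\tilde{\mathbf s}_j^\top].$$

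Fix $j$ and condition on the other samples. Let $f_y(x)=\Pr[Y=y\mid x_j=x]$ and $\bar f_y=\mathbb E_xf_y(x)$. The output distributions on neighboring datasets have intersecting supports. So all possible outputs are within $4\varepsilon$ of one vector $y^0$. The $j$th term equals
$$\sum_y\frac{(y-y^0)_S}{t}\ \mathbb E_x\big[(f_y(x)-\bar f_y)\,\tilde{\mathbf s}(x)\big]^\top.$$
Write $f_y(x)-\bar f_y$ as $(f_y(x)-e\bar f_y)_+$ plus a term of magnitude at most $2\bar f_y$. By privacy, the positive parts sum over $y$ to at most $\delta$. Using $|\tilde{\mathbf s}|\le2\Lambda_0$ for them and $\mathbb E\tilde{\mathbf s}\tilde{\mathbf s}^\top\preceq I$ for the rest, we can apply Lemma 5.3 with
$$\Lambda'=N(2+2\delta\Lambda_0)=2N+10\Lambda_0/N.$$
For $N\ge100$, this gives $\alpha\ge\Lambda_0/(20N)$. ∎

## 6 Upper Bound

### 6.1 Proof Overview

We first build an estimator whose output distribution depends only weakly on each sample. Standard arguments then turn it into a list replicable one.

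The estimator uses boosting. In each round it samples queries that have been answered badly and fits an estimate to them. The cost is the sum of the squared influences of one data point on all sampled queries. In general this is too large.

To reduce it, we use a small sample of queries to split the map $a$ being estimated as
$$a(x)=\mathbf c(x)+U\phi(x)+\mathbf e(x).$$
The first part has smaller covering numbers, and is estimated recursively. The second is estimated with Gaussian noise. The third is small on fresh queries, so we can now afford a larger sample. The main work, in Lemma 6.4, is to show that such a split can be learned whenever the coin profile is small.

### 6.2 Consequences of a Small Coin Profile

Fix $\Lambda\in[1,N]$, and put
$$\eta=\ell^6\eta_A(\Lambda),\qquad\Gamma=\Lambda\eta.$$
By (1), $\Delta\le\Gamma$. Translate $A$ so that $0\in K$. Let $a:\mathcal X\to K$ be any map, and define the convex set
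$$Z_v(Q)=\{a(P):\mathrm{KL}(P\|Q)\le v\}.$$

**Lemma 6.1.** For $t\ge\eta$ and $v\ge\Lambda^{-2}$,
$$H(K,t)\le\min\{\Gamma^2/t^2,\ \ell d\},\qquad H(Z_v(Q),t)\le\Gamma\sqrt v/t.$$

*Proof.* Put $\eta_0=\eta_A(\Lambda)$ and let $\tau\ge8\eta_0$. For $V\ge1$, let $Z'_V=\{a(P)-a(Q):P\le e^VQ\}$. Each $a(x)$ is the mean of $A$ under some distribution. So if $Z'_V$ shatters $h$ coordinates with margin $\tau/4$, then $A$ has an $(h,\tau/4,V)$-coin system. Since $\tau/4>\eta_0$, this forces $h\le4\Lambda\eta_0\sqrt V/\tau$. By Theorem 3.5,
$$H(Z'_V,\tau)\le C\ell^2\Lambda\eta_0\sqrt V/\tau.\tag{3}$$

If $K$ shatters $h$ coordinates, we get a coin system with $V=h$ by taking the reference distribution to be the average of the $P_\sigma$. Then $h\le(4\Lambda\eta_0/\tau)^2$, which gives $H(K,t)\le\Gamma^2/t^2$. A grid gives $H(K,t)\le\ell d$.

It remains to decompose a KL ball. Let $0\le\nu\le e^VQ$ be a measure of mass at most $m$, where $e^{-2V}\le m\le1$. Completing $\nu/m$ to a probability measure with a multiple of $Q$ shows that
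$$\int(a-a(Q))\,d\nu\in mZ'_{4V}.$$

Let $\mathrm{KL}(P\|Q)\le v$, $f=dP/dQ$ and $V_j=2^j(\ell+v)$. Split $|f-1|Q$ over the following sets.

- The sets $\{f<1\}$ and $\{1\le f\le e^{V_0}\}$. By Pinsker's inequality, each part has mass at most $m_0=\min\{1,\sqrt v\}$.
- The sets $\{e^{V_{j-1}}<f\le e^{V_j}\}$ for $1\le j\le\ell$. The nonnegative function $f\ln f-f+1$ has integral at most $v$, so the $j$th part has mass at most $m_j=\min\{1,4v/V_j\}$.
- The set $\{f>e^{V_\ell}\}$. This part has mass at most $2^{1-\ell}$, and contributes at most $\eta/4$ to $\|a(P)-a(Q)\|_\infty$.

For $0\le j\le\ell$ we have $m_j\ge e^{-2\ell}$ and $m_j\sqrt{V_j}\le4\sqrt{\ell v}$. Thus $Z_v(Q)-a(Q)$ lies within $\eta/4$ of a sum of $\ell+2$ sets of the form $\pm m_jZ'_{4V_j}$. Cover each at radius $t/(8\ell)$ using (3). The logarithms of the covering numbers add up to at most $C\ell^{9/2}\Lambda\eta_0\sqrt v/t\le\Gamma\sqrt v/t$. ∎

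**Lemma 6.2.** Let $\mathbf x$ be a random point of $K$, and let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration with $n\le\Lambda^2$. Then
$$\sum_{u=1}^n\mathbb E\big\|\mathbb E[\mathbf x\mid\mathcal F_u]-\mathbb E[\mathbf x\mid\mathcal F_{u-1}]\big\|_\infty^2\le\ell^3\Gamma^2.$$

*Proof.* For $0\le j\le\ell$, let $\mathbf x_j$ be the center nearest to $\mathbf x$ in an optimal cover of $K$ of radius $t_j=2^j\eta$. Then $\mathbf x_\ell$ is constant. The difference $\mathbf x_j-\mathbf x_{j+1}$ has $\ell_\infty$ norm at most $3t_j$ and Shannon entropy at most $2\Gamma^2/t_j^2$.

By Pinsker's inequality, each squared increment of its conditional mean is at most $18t_j^2$ times the KL divergence between successive conditional laws. The expected divergences sum to at most the entropy. So the sum in the lemma, for this difference, is at most $36\Gamma^2$. For $\mathbf x-\mathbf x_0$ it is at most $4n\eta^2\le4\Gamma^2$. Cauchy–Schwarz gives the bound $36(\ell+1)^2\Gamma^2$ for $\mathbf x$. ∎

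**Lemma 6.3.** Let $T$ be a sequence of $m\le N^2$ queries, let $g\sim\mathcal N(0,I_m)$, and let $v\ge\Lambda^{-2}$. Suppose that distributions $P_g$ satisfy $\mathbb E\,\mathrm{KL}(P_g\|Q)\le v$. Then $M=\mathbb E[a(P_g)_T\,g^\top]$ satisfies, for $1\le j\le m$,
$$s_j(M)\le\ell^2\sqrt{m/j}\,\big(\eta+\Gamma\sqrt v/j\big).$$

*Proof.* By Bernstein's inequality, $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $\ell$. By Hahn–Banach, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, with $\int p\,d\nu=p'(0)$ for all such $p$. Its positive and negative parts have a common mass $\kappa\le\ell$.

Let $F(g)=a(P_g)_T$, and let $O_\rho F(g)=\mathbb E_{g'}F(\rho g+\sqrt{1-\rho^2}\,g')$ for an independent Gaussian $g'$. This operator multiplies the Hermite component of degree $i$ by $\rho^i$. The component of $F$ of degree one is $Mg$. Therefore
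$$\mathbb E\Big|\int O_\rho F(g)\,d\nu(\rho)-Mg\Big|^2\le(2\ell2^{-\ell})^2m\Gamma^2\le\eta^2/10.$$

The integral equals $\kappa\,(a(P_g^+)-a(P_g^-))_T$, where $P_g^\pm$ are the corresponding mixtures of the given distributions. By convexity, $\mathbb E\,\mathrm{KL}(P_g^\pm\|Q)\le v$. By Markov's inequality, with probability at least $0.7$, both $a(P_g^\pm)$ lie in $Z_{10v}(Q)$ and the integral is within $\eta$ of $Mg$.

Put $t=\eta+7\Gamma\sqrt v/j$. Lemma 6.1 gives $H(Z_{10v}(Q),t)\le j/2$. So with probability at least $0.7$, $Mg$ lies in a fixed union of at most $e^j$ Euclidean balls of radius $R=3\ell t\sqrt m$.

Project onto the top $j$ left singular directions of $M$. The projected density is at most $(2\pi s_j(M)^2)^{-j/2}$, and each projected ball has volume at most $(2\pi eR^2/j)^{j/2}$. Hence
$$0.7\le\Big(\frac{e^{3/2}R}{s_j(M)\sqrt j}\Big)^j,$$
which gives $s_j(M)\le7R/\sqrt j$. ∎

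### 6.3 Learning a Split from Sampled Queries

A *split* of $a$ consists of a set $G\subseteq[d]$, distributions $Q$ and $(P_x)_{x\in\mathcal X}$, a matrix $U$ whose $d$ rows have norm at most $1$, and vectors $(\phi(x))_{x\in\mathcal X}$. Its residual is
$$\mathbf e(x)=a(x)-a(P_x)-U\phi(x).$$
For a distribution $w$ on $[d]$, write $\|\mathbf e\|_{w,G}^2=\sum_{i\in G}w_i\mathbf e_i^2$.

**Lemma 6.4.** Let $1\le n\le\Lambda^2$ be an integer and let $v=n^2/\Lambda^2$. There is a randomized rule that maps $n$ independent draws from an unknown $w$ to a split such that, for every $w$ and every $x$,
$$\mathbb E\Big[\ell^5w(G^c)+\frac{\mathrm{KL}(P_x\|Q)}v+\frac{|\phi(x)|^2+n\|\mathbf e(x)\|^2_{w,G}}{\ell^{100}\Gamma^2}\Big]\le4.$$

*Proof.* Call the bracketed quantity the *cost*. For a deterministic rule with finite costs, its expectation is continuous on the compact set of pairs $(w,x)$. By Hahn–Banach separation, it suffices to fix a prior on $(w,X)$ and find a deterministic rule of average cost at most $3$.

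Set
$$R=\ell^7,\qquad h_s=R^s,\qquad\mathcal E=R^{10}\Gamma^2,\qquad\beta=\frac{v}{R^4\mathcal E}.$$
There are $s_0\le\ell$ stages, where $s_0$ is the largest nonnegative integer with $R^{s_0+3}\le n$, or $0$ if there is none. Thus $h_{s_0}>n/R^4$. Each stage draws queries from $w$, and also noisy *signals* about $X$. The signals are auxiliary and will be averaged out at the end.

**The invariant.** After stage $s$, let $\mathcal T_s$ be generated by the queries drawn so far, and $\mathcal G_s$ by the queries and the signals. We maintain:

- a $\mathcal T_s$-measurable set $G_s$;
- a $\mathcal T_s$-measurable matrix $U_s$ with $h_1+\dots+h_s$ columns and rows of squared norm at most $s$;
- a bounded vector $Z_s$ determined by $X$ and $\mathcal G_s$.

Put $y^s=a(X)-U_sZ_s$ and $\mathbf e^s_i=\mathbf 1[i\in G_s]\,(y_i^s-\mathbb E[y_i^s\mid\mathcal G_s])$. The invariant is that a fresh draw $q\sim w$ satisfies
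$$\mathbb E(\mathbf e^s_q)^2\le\mathcal E/h_s,\qquad\Pr[q\notin G_s]\le7s/R.\tag{4}$$
It holds for $s=0$ with $G_0=[d]$ and empty $U_0,Z_0$.

**Step 1: the length of stage $s$.** Write $h=h_s$ and $j=h/R$. Draw queries $q_1,q_2,\dots$ and signals
$$\omega_u=\sqrt\beta\,\mathbf e^{s-1}_{q_u}+g_u,$$
where the $g_u$ are independent standard Gaussians. Let $\mathcal F_u$ be generated by $\mathcal G_{s-1}$ and the first $u$ queries and signals. Put $z=(\mathbf e^{s-1}_{q_u})_{u\le h}$ and $Z_s=(Z_{s-1},z)$. By (4) for the earlier stages, $\mathbb E|Z_s|^2\le\ell R\mathcal E$.

Write $\partial_uY=\mathbb E[Y\mid\mathcal F_u]-\mathbb E[Y\mid\mathcal F_{u-1}]$. By Lemma 6.2 and the orthogonality of martingale increments, some fixed integer $u^*\in(h,h+R^2h]$ satisfies
$$2\,\mathbb E\|\partial_{u^*}a(X)\|_\infty^2+2\ell\,\mathbb E|\partial_{u^*}Z_s|^2\le\frac{2\ell^3\Gamma^2+2\ell^2R\mathcal E}{R^2h}\le\frac{\mathcal E}{2h}.\tag{5}$$
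The stage ends after $u^*-1$ draws, so $\mathcal G_s=\mathcal F_{u^*-1}$. All stages together use at most $4R^{s_0+2}\le n$ draws.

In the analysis, $q=q_{u^*}$ is the fresh query. Let $\mathcal F=\mathcal F_{u^*}$, and let $\mathcal P$ be generated by $\mathcal T_s$ and $q$. Define
$$\mathcal I=\mathbb E\big[\mathrm{KL}(\mathrm{Law}(X\mid\mathcal F)\,\|\,\mathrm{Law}(X\mid\mathcal P))\,\big|\,\mathcal P\big].$$
Its mean is the mutual information between $X$ and the signals, given the queries. Compare the signals with pure Gaussian noise and use the chain rule. Stage $s'$ has at most $2R^2h_{s'}$ signals, each contributing at most $\beta\mathcal E/(2h_{s'-1})$. Therefore
$$\mathbb E\,\mathcal I\le\beta\ell R^3\mathcal E\le v.\tag{6}$$

**Step 2: the remaining covariance has few large eigenvalues.** Let $I=\{1,\dots,h,u^*\}$, $T=(q_u)_{u\in I}$, $z^+=(\mathbf e^{s-1}_{q_u})_{u\in I}$ and $g=(g_u)_{u\in I}$. Define
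$$\Sigma=\mathbb E[\mathrm{Cov}(z^+\mid\mathcal F)\mid\mathcal P],\qquad\Sigma'=\mathbb E[\mathrm{Cov}(a(X)_T,z^+\mid\mathcal F)\mid\mathcal P].$$
The posterior of $X$ given $\mathcal F$ depends on $\omega_I$ through the factor $\exp(\sqrt\beta\langle\omega_I,z^+\rangle)$. So the derivative of $\mathbb E[a(X)_T\mid\mathcal F]$ in $\omega_I$ is $\sqrt\beta\,\mathrm{Cov}(a(X)_T,z^+\mid\mathcal F)$.

Condition on $\mathcal P$, and put $P_g=\mathbb E[\mathrm{Law}(X\mid\mathcal F)\mid\mathcal P,g]$. Gaussian integration by parts gives
$$\mathbb E[a(P_g)_T\,g^\top\mid\mathcal P]=\sqrt\beta\,\Sigma'.$$
By convexity, the average divergence of $P_g$ from $\mathrm{Law}(X\mid\mathcal P)$ is at most $\mathcal I$.

Suppose that $\mathcal I\le Rv$. Since $\eta=\Gamma\sqrt v/n\le\Gamma\sqrt{Rv}/j$, Lemma 6.3 gives
$$s_j(\Sigma')\le\beta^{-1/2}\ell^2\sqrt{2R}\cdot\frac{2\Gamma\sqrt{Rv}}j=\frac{2\sqrt2\,\ell^2R^4\Gamma\sqrt{\mathcal E}}h\le\frac{\mathcal E}{4h}.$$
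By the definition of $\mathbf e^{s-1}$, we obtain $\Sigma$ from $\Sigma'$ by subtracting a matrix with left factor $(U_{s-1})_T$ and then setting some rows to zero. That factor has at most $2j$ columns. Hence $s_{3j}(\Sigma)\le\mathcal E/(4h)$.

**Step 3: predicting the fresh query.** Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $\mathcal E/(4h)$. Let $\pi$ be its diagonal entry at $u^*$. Call $q$ *good* if $\mathcal I\le Rv$ and $\pi\le1/2$.

The positions in $I$ are exchangeable, and $\mathcal I$ is symmetric in them. Therefore $\mathbb E[\pi\,\mathbf 1\{\mathcal I\le Rv\}]\le3j/(h+1)\le3/R$. By (6) and Markov's inequality, $q$ is good with probability at least $1-7/R$.

For good $q$, let $f$ be column $u^*$ of the complementary projection, divided by $1-\pi$. Its last entry is $1$, and $|f|^2=1/(1-\pi)\le2$. Thus $f=(-\alpha_q,1)$ with $|\alpha_q|\le1$, and
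$$f^\top\Sigma f\le\mathcal E/(2h).\tag{7}$$
Both goodness and $\alpha_q$ are determined by $\mathcal T_s$ and $q$. Let $G_s$ consist of the good values of $q$ in $G_{s-1}$, counting values of conditional probability zero as not good. Form $U_s$ by appending $\alpha_i$ to row $i$ of $U_{s-1}$ for $i\in G_s$, and zeros to the other rows.

For $q\in G_s$,
$$\mathbf e^s_q=\big\langle f,\ z^+-\mathbb E[z^+\mid\mathcal F]\big\rangle+\big(\partial_{u^*}a(X)-U_s\,\partial_{u^*}Z_s\big)_q.$$
The first term has mean zero given $\mathcal F$, and the second is $\mathcal F$-measurable. So (7) and (5) prove (4) for stage $s$.

**Step 4: removing the signals.** Drop the index $s_0$ of the last stage. Output the set $G$, the matrix $U/\sqrt\ell$, the distribution $Q=\mathrm{Law}(X\mid\mathcal T)$, and
$$P_x=\mathbb E[\mathrm{Law}(X\mid\mathcal G)\mid X=x,\mathcal T],\qquad\phi(x)=\sqrt\ell\ \mathbb E\big[Z-\mathbb E[Z\mid\mathcal G]\,\big|\,X=x,\mathcal T\big].$$
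When a conditioning event has probability zero, take $P_x=Q$ and $\phi(x)=0$, and choose any remaining undefined objects arbitrarily. This rule depends only on the drawn queries.

Given $X$ and $\mathcal T$, the signals are independent of $w$. So on $G$, the residual $\mathbf e(X)$ is the mean of $\mathbf e^{s_0}$ given $(w,X,\mathcal T)$. Jensen's inequality, (4) and the information bound (6) give
$$\mathbb E\,w(G^c)\le\frac{7\ell}R,\qquad\mathbb E\,\mathrm{KL}(P_X\|Q)\le v,\qquad\mathbb E\big[|\phi(X)|^2+n\|\mathbf e(X)\|_{w,G}^2\big]\le(\ell^2R+R^4)\mathcal E.$$
The last bound is at most $2\ell^{98}\Gamma^2$. Each of the three terms of the cost therefore has mean at most $1$. ∎

**Lemma 6.5.** Let $\ell^6\le n\le\Lambda^2$ be an integer. From $(\ell+1)n$ draws from $w$, one can produce a set $G$ and a decomposition $a=\mathbf c+U\phi+\mathbf e$ with the following properties.

1. Always, $\mathbf c$ takes values in $K$ and $H(\operatorname{conv}\mathbf c(\mathcal X),2\eta)\le\ell^2n$. The rows of $U$ have norm at most $1$, and $|\phi(x)|,\|\mathbf e(x)\|_\infty\le\ell^{51}\Gamma$ for all $x$.
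2. For each $w$ and $x$, with high probability, $w(G^c)\le2\ell^{-3}$ and $\|\mathbf e(x)\|_{w,G}^2\le\ell^{102}\Gamma^2/n$.

*Proof.* Run Lemma 6.4 independently $\ell$ times, and use the last $n$ draws for validation. Keep a split if at most an $\ell^{-4}$ fraction of these draws lie outside its set. Let $G$ be the intersection of the kept sets. By Chernoff bounds, with high probability, every split that omits $w$-mass at most $8\ell^{-5}$ is kept, and every kept split omits mass at most $2\ell^{-4}$.

For each $x$, consider the kept splits with $\mathrm{KL}(P_x\|Q)\le8v$ and $|\phi(x)|^2\le8\ell^{100}\Gamma^2$. Among them, choose one that minimizes the sum of $\mathbf e(x)_q^2$ over the validation draws $q$ in its set. If there is none, use the first split with $P_x=Q$ and $\phi(x)=0$.

With high probability, some split has cost at most $8$ at $(w,x)$, and so is a candidate. Whenever the bound on $\phi(x)$ holds, each squared residual is at most $C\ell^{100}\Gamma^2$. By Chernoff bounds, each such validation sum and its mean are then within a factor $2$ of each other, up to an additive $C\ell^{101}\Gamma^2$. This gives item 2.

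Let $\mathbf c(x)=a(P_x)$ for the chosen split. Concatenate the $\ell$ matrices and divide by $\sqrt\ell$. Place $\sqrt\ell$ times the chosen $\phi(x)$ in the corresponding block, with zeros elsewhere. The values of $\mathbf c$ lie in $\ell$ convex sets of the form $Z_{8v}(Q)$, each with $H(\cdot,\eta)\le3n$ by Lemma 6.1. Covering these sets and discretizing the mixture weights gives $H(\operatorname{conv}\mathbf c(\mathcal X),2\eta)\le3\ell n+\ell^2\le\ell^2n$. ∎

### 6.4 A Stable Estimator

**Theorem 6.6.** For every $\xi\in(0,1]$, there is a $(\xi,N^{-10})$-private mechanism with finitely many outputs that estimates $A(D)$ within $\Phi\,\eta_A(\xi N)$ with probability at least $1-N^{-10}$.

Set
$$B=\ell^6\lceil\min(N,d)^\gamma\rceil,\qquad\Xi=\big(\ell^{6/\gamma+112}B\big)^{1/2},\qquad\Lambda=\xi N/\Xi.$$
If $\Lambda<1$, output a fixed point of $K$. By (1), its error is at most $\Delta\le2\Xi\,\eta_A(\xi N)$. So assume that $\Lambda\ge1$, and define $\eta$ and $\Gamma$ as in Section 6.2.

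---

**Algorithm 1: $\mathrm{Estimate}(a,r)$**

*Input:* the dataset $D$, a level $r\ge0$, and $a:\mathcal X\to K$ with $H(\operatorname{conv}a(\mathcal X),2\eta)\le\ell^2B^{r+1}$.

1. Fix the centers of such a cover. Put $\tau=\ell^{2r+3}\eta$ and $\psi(u)=\min\{1,(u/\tau-1)_+\}$.
2. For each round $p=1,\dots,\ell$:
   - Define $W_i(u)=\exp\sum_{p'<p}\psi(|y^{p'}_i-u|)$. Set $G=[d]$, $\mathbf e=a$ and $\mathbf b=0$.
   - For each batch $j=0,\dots,r$:
     - Let $\mathbf m=\mathbf b+\mathbf e(D)$. Draw $\ell^3B^{j+1}$ independent *probes*. A probe is an index $i\in G$, chosen with probability proportional to $W_i(\mathbf m_i)$, together with the answer $\mathbf m_i$ plus Laplace noise of scale $\eta$.
     - If $j<r$, apply Lemma 6.5 to $a$ and the probed indices, with $n=B^{j+1}$. This gives $G',\mathbf c,U,\phi$ and a new $\mathbf e$. Replace $G$ by $G\cap G'$ unless this is empty. With a fresh standard Gaussian vector $g$, set $\mathbf b=\mathrm{Estimate}(\mathbf c,j)+U(\phi(D)+\eta g)$.
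   - Let $y^p$ be a center within $\tau/2$ of every answer in the last batch, or an arbitrary center if there is none.
3. Return the coordinatewise median of $y^1,\dots,y^\ell$.

---

The mechanism is $\mathrm{Estimate}(A,r_0)$, where $r_0\ge0$ is least with $B^{r_0+1}\ge\min\{\Lambda^2,d\}$. Then $r_0\le\min\{2/\gamma,\ell\}$ and $B^{r_0}\le\Lambda^2$. Lemmas 6.1 and 6.5 show that every call has a valid input.

The whole recursion has at most $\ell^{3(r_0+1)}\le\Xi^2\le N^2$ batches, each with at most $N^2$ probes. So by a union bound, all the high probability events below hold together except with probability $N^{-20}$.

**Lemma 6.7.** Fix $D$ and $x,x'\in\mathcal X$. Except with probability $N^{-20}$, the following hold in every call.

1. The output is within $2\tau$ of $a(D)$.
2. In batch $j$, the law $w^j$ of the probed index and the current residual satisfy $\sum_iw^j_i\,\mathbf e(x)_i^2\le C\ell^{102}\Gamma^2/B^j$. The same holds for $x'$.

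*Proof.* We use induction on the level. Fix a round, and let $w^*_i$ be proportional to $W_i(a(D)_i)$. With high probability, every Laplace noise and every coordinate of $\eta Ug$ has magnitude at most $\ell\eta$. By induction,
$$\|\mathbf m-a(D)\|_\infty\le2\ell^{2r+1}\eta+\ell\eta\le\tau/\ell.$$
The function $\ln W_i$ is $(\ell/\tau)$-Lipschitz. So $w^j$ is within a factor $e^2$ of $w^*$ conditioned on the current $G$. By Lemma 6.5, each update of $G$ removes $w^*$-mass at most $C\ell^{-3}$. Thus $w^*(G)\ge1-C\ell^{-2}$ throughout, and $w^{j+1}\le Cw^j\mathbf 1_{G'}$. Item 2 follows from Lemma 6.5 for $j\ge1$, and from $\|a(x)\|_\infty\le\Gamma$ for $j=0$.

All answers are accurate within $\tau/4$, so the center nearest to $a(D)$ qualifies as $y^p$. Any qualifying center is accurate within $\tau$ on every index in the last batch. The probability that some center with error greater than $\tau$ on $w^r$-mass more than $2/\ell$ has this property is at most
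$$e^{\ell^2B^{r+1}}(1-2/\ell)^{\ell^3B^{r+1}}\le e^{-\ell}.$$
Hence $y^p$ has error greater than $\tau$ on $w^*$-mass at most $1/10$.

It follows that $\sum_iW_i(a(D)_i)$ grows by a factor at most $1+(e-1)/10\le e^{1/5}$ in each round. After $\ell$ rounds it is at most $de^{\ell/5}<e^{\ell/2}$. So each query has error at least $2\tau$ in fewer than half of the rounds. This proves item 1. ∎

*Proof of Theorem 6.6.* By Lemma 6.7 and (1), the error is at most $2\ell^{2r_0+9}\,\Xi\,\eta_A(\xi N)$. The output is a median of centers from a fixed finite set.

For privacy, let $D'$ be obtained from $D$ by replacing $x$ with $x'$. Consider the transcript of all probes, all vectors $\phi(D)+\eta g$, and the internal coins of Lemma 6.5. It determines the output. Let $\mathcal L$ be its log-likelihood ratio between $D$ and $D'$, and take all probabilities under $D$. Put $\lambda=\ell/\xi$.

Condition on the transcript before a probe. Let $\zeta$ be the log-ratio of the two unnormalized densities of that probe. If its index is $i$, then
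$$|\zeta|\le\frac{2\,|\mathbf e(x)_i-\mathbf e(x')_i|}{\eta N}\le\frac{4\ell^{51}\Lambda}N\le\frac1\lambda.$$
The probe adds $\zeta+\ln\mathbb Ee^{-\zeta}$ to $\mathcal L$. Since $e^u\le1+u+u^2$ for $|u|\le1$, this increment has moment generating function at most $\exp(2\lambda^2\kappa)$ at $\lambda$, where $\kappa=\mathbb E\zeta^2$. A Gaussian step obeys the same bound with
$$\kappa=\frac{|\phi(x)-\phi(x')|^2}{\eta^2N^2}\le\frac{4\ell^{102}\Lambda^2}{N^2}.$$
Thus $\mathbb E\exp(\lambda\mathcal L-2\lambda^2\sum\kappa)\le1$, where the sum is over all steps.

By Lemma 6.7, except with probability $N^{-20}$,
$$\sum\kappa\le\ell^{3(r_0+1)}\cdot\frac{\ell^{106}B\Lambda^2}{N^2}\le\frac{\xi^2}{\ell^3}.$$
Markov's inequality now gives $\Pr[\mathcal L>\xi]\le e^{1-\ell}+N^{-20}\le N^{-10}$. This implies $(\xi,N^{-10})$-privacy. ∎

### 6.5 Upper Bounds for $k$-List Replicable and $\rho$-Replicable Algorithms

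We finish with correlated sampling, as in [BGH+23], and Newman's method for reducing the number of seeds [New91].

**Theorem 6.8.** For $N^C\le k\le2^N$, there is a $(k,\varepsilon,1/N)$-list replicable algorithm with
$$\varepsilon=\Phi\big(\eta_A(\sqrt{N\ln k})+\Delta/\sqrt N\big).$$

*Proof.* By Lemma 6.1 with $\Lambda=N$, the set $K$ is covered by at most $e^{N^2}$ balls of radius $\ell^6\eta_A(N)$. Replace each sample by a fixed representative of its ball. The error this adds is within our bound, so we may assume that $|\mathcal X|\le e^{N^2}$.

Let $b=c\ln k$, and take the exponent $C$ large enough that $b\ge3\ln N$. Use Theorem 6.6 with $\xi=\sqrt{b/N}$, and let $\nu_D$ be its output distribution on $D$. A seed $\omega=(\omega_y)$ consists of independent standard exponential variables. Define
$$Y_\omega(D)=\arg\min_y\ \omega_y/\nu_D(y).$$
Then $Y_\omega(D)$ has law $\nu_D$, and the minimum value is a standard exponential variable.

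Fix $P$, and let $\bar\nu=\mathbb E_{D\sim P^N}\nu_D$ and $\lambda=N^3e^{Cb}$. The set $O=\{(D,y):\nu_D(y)>\lambda\bar\nu(y)\}$ has probability at most $1/\lambda$ when $D$ and $y\sim\bar\nu$ are independent. By Theorem 3.7, $(D,Y_\omega(D))\in O$ with probability $O(N^{-3})$. So, except with probability $O(N^{-3})$, the output lies in
$$L_\omega=\{y:\omega_y\le N\lambda\bar\nu(y)\},\qquad\text{where}\quad\mathbb E|L_\omega|\le N\lambda.$$

Let $m=\lceil N^4\lambda\rceil$. Call $\omega$ *bad* for a tuple $(D_0,\dots,D_m)$ if $Y_\omega(D_0)$ violates the accuracy bound of Theorem 6.6, or differs from all of $Y_\omega(D_1),\dots,Y_\omega(D_m)$. For independent $D_j\sim P^N$ and a fixed seed, any given value occurs on $D_0$ and on no other $D_j$ with probability at most $1/m$. So $\omega$ is bad with probability at most $O(N^{-3})+\mathbb E|L_\omega|/m=O(N^{-3})$.

There are at most $e^{(m+1)N^3}$ tuples. By Hoeffding's inequality, we can fix $M=(m+1)N^7$ seeds so that, for every tuple, the fraction of bad seeds exceeds its expectation by at most $N^{-2}$. This choice does not depend on $P$. The algorithm picks one of these seeds uniformly and outputs $Y_\omega(D)$.

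For each $P$, averaging gives fixed $D_1,\dots,D_m$ such that, except with probability $O(N^{-2})$, the output is accurate for $A(D)$ and is one of the values $Y_\omega(D_j)$. There are at most $Mm\le e^{O(b)}$ such values, which is at most $k$ if $c$ is small. By Hoeffding's inequality, $\|A(D)-A(P)\|_\infty\le\Delta\sqrt{\ell/N}$ with high probability. The list for $P$ consists of those values that are within $\varepsilon$ of $A(P)$. ∎

This completes the proof of Theorem 4.1.

*Proof of the upper bounds in Theorem 4.2.* For privacy, take $\xi=1$ in Theorem 6.6.

For replicability, take $\xi=c\rho/\sqrt N$. On neighboring datasets, privacy gives $|\sqrt{\nu_D}-\sqrt{\nu_{D'}}|^2\le C(\xi^2+N^{-10})$. For independent $D,D'\sim P^N$, the Efron–Stein inequality then gives
$$\mathbb E|\sqrt{\nu_D}-\sqrt{\nu_{D'}}|^2\le CN(\xi^2+N^{-10})\le\rho^2/4.$$
So the expected total variation distance between $\nu_D$ and $\nu_{D'}$ is at most $\rho/2$. Correlated sampling makes the two outputs differ with probability at most twice this. Finally, the sampling error $\Delta\sqrt{\ell/N}$ is at most $2\sqrt\ell\,\eta_A(\rho\sqrt N)$ by (1). ∎

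## 7 Conclusion

The tradeoff between $N$ and $\log k$ found for coins in [CBPV26] holds for every family of statistical queries, over the range of list sizes in Theorem 4.1. Apart from the sampling error, the optimal error is the coin profile at $\sqrt{N\log k}$. The same profile governs $\rho$-replicability and privacy, which is why their costs are quadratically related on every family.

**Open Problems.** Our results leave four gaps.

1. The factor $\Phi$ is larger than polylogarithmic, because of the recursion in Algorithm 1. Can it be made polylogarithmic?
2. Our lists have size at least polynomial in $N$. Can the same error be reached with lists of nearly minimum size?
3. For $k>2^{\sqrt N}$, Theorems 5.5 and 6.8 need not match. Can the term $b^{3/2}$ be removed from the lower bound?
4. Our algorithms are not computationally efficient. Can they be made to run in time polynomial in $N$, $d$ and $|\mathcal X|$?
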